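\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{Explicit Convergence Regions of PID-Damped Gradient Methods\\ with an Arbitrary Set of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence regions of momentum and PID-damped gradient methods under the Regularity Condition concern one isolated minimizer. In phase retrieval and low-rank factorization, however, the condition holds relative to the nearest point of a nonconvex set of minimizers. In this paper, we remove the assumption of isolation. We give a closed-form region of step size, momentum and derivative gain on which the method converges linearly for every closed set of minimizers, with constants independent of the set and of the dimension. For nonnegative momentum, the region is sharp up to a factor of two in the condition number: every triple outside it fails, in dimension at most two, once the lower curvature bound is halved. An explicit part of its boundary is exact. The entire single-minimizer region remains valid for affine sets and, locally, for $C^1$ manifolds. For general sets, a derivative gain above $\alpha\beta/(1-\beta)$ produces cycles on sufficiently ill-conditioned problems, however small the gains are.
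\end{abstract}

\noindent\textbf{Key words:} Nonconvex optimization; Momentum methods; PID control; Regularity Condition; Non-isolated minimizers; Lyapunov functions.

\section{Introduction}

Adding a multiple of the gradient difference to the Heavy Ball (HB) method of \citet{polyak} gives a three-parameter family that resembles a PID controller and contains Nesterov's accelerated gradient (NAG) method. Such methods can be studied as feedback systems \citep{lessard}. Under the Regularity Condition (RC), \citet{xiong} obtained analytical convergence regions for HB and NAG, and \citet{ugrinovskii} derived a closed-form HB region from the circle criterion. \citet[Theorem~3]{jian} treated the PID family and proved linear convergence on a three-dimensional region $\Omega$.

All of these regions rest on an inequality between $\nabla f(x)$ and $x-x_*$ for one fixed point $x_*$, which forces $x_*$ to be isolated. The condition verified for complex phase retrieval \citep{candes} and for matrix sensing \citep{tu} is weaker. There the minimizers form a circle or an orbit of the orthogonal group, and $x_*$ is the minimizer nearest to $x$. This makes no difference to gradient descent. For a method with memory, the reference point of the Lyapunov function moves at every step. Under other hypotheses, moving reference points have been handled for convex objectives \citep{aujol}, and for smooth manifolds in continuous time and affine sets in discrete time \citep{gupta}. \citet{hermant} treat a randomized form of NAG when the minimizers form a convex set with $C^2$ boundary. For matrix sensing, \citet{ajayi} prove convergence up to an error proportional to the momentum. We know of no earlier explicit region under the RC that allows a general set of minimizers.

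Our starting point is that a quadratic Lyapunov function for one minimizer can be converted into one for any closed set, provided that a single coefficient has the right sign. When no such function exists, duality produces a rotating orbit, which we turn into a counterexample. The contributions are the following.

1) We extend the theorem of \citet{jian} to non-isolated minimizers (Theorem~\ref{thm:main}). We obtain an explicit region $\Omega_+$ for arbitrary closed sets, a larger one for convex sets, and a region $\Omega_0\supseteq\Omega$ for affine sets and, locally, for $C^1$ manifolds. Their theorem follows by taking the set to be one point.

2) We prove converse results. For every triple with nonnegative momentum, $\Omega_+$ determines the largest tolerable condition number within a factor of two (Theorem~\ref{thm:two}). On an explicit surface its boundary is exact (Theorem~\ref{thm:exact}). This gives the exact step-size threshold of HB whenever $\beta\ge\mu\lambda$.

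3) We determine, up to boundary points, the triples with nonnegative momentum that converge for all condition numbers (Theorem~\ref{thm:uniform}). They obey a bound on the derivative gain that is absent for convex sets of minimizers.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:moving} treats the moving reference point and its obstructions. Section~\ref{sec:regions} states the regions, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Formulation and Feedback Model}\label{sec:model}

Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz, and let $\X$ be a nonempty closed set of minimizers of $f$. Where $f$ is not differentiable, $\nabla f(x)$ denotes a chosen limit of nearby gradients. For $\mu,\lambda>0$ with $\mu\lambda\le1$, put
\[
R(e,g)=2\ip eg-\mu\|g\|^2-\lambda\|e\|^2 .
\]

\begin{definition}[Regularity Condition Relative to a Set]
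The function $f$ satisfies the RC relative to $\X$ at $x$ if $R(x-p,\nabla f(x))\ge0$ for some point $p\in\X$ nearest to $x$. Unless stated otherwise, this is required at every $x$.
\end{definition}

For $\X=\{x_*\}$ this is the hypothesis of \citet{jian}. We allow kinks because, already for a two-point set, no continuous gradient satisfies the condition on both sides of the midpoint.

As in \citet{xiong}, define $0<m\le L$ by $\mu=2/(L+m)$ and $\lambda=2mL/(L+m)$. We call $L/m$ the condition number. Then
\begin{equation}\label{eq:sector}
R(e,g)\ge0\iff \Big\|g-\frac{L+m}2\,e\Big\|\le\frac{L-m}2\|e\| .
\end{equation}
In that case $\|g\|\le L\|e\|$, and for $0<h<2/L$,
\begin{equation}\label{eq:gd}
\|e-hg\|\le\nu(h)\|e\|,\qquad \nu(h)=\max\{|1-hm|,|1-hL|\}<1 .
\end{equation}

\subsection{State-Space Model}

Throughout, $\xi=(\alpha,\beta,\gamma)$ with $\alpha>0$, $-1<\beta<1$ and $\gamma\ge0$. Writing $g_k=\nabla f(x_k)$, the method is
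\begin{equation}\label{eq:pid}
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha g_k-\gamma(g_k-g_{k-1}).
\end{equation}
HB is the case $\gamma=0$, and the query points of NAG follow \eqref{eq:pid} with $\gamma=\alpha\beta$. Set
\begin{gather*}
a=\alpha+\gamma,\qquad S=\alpha+2\gamma,\qquad \zeta=\gamma/a\in[0,1),\\
h(z)=\frac{az-\gamma}{z-\beta},\qquad h_0=h(1)=\frac{\alpha}{1-\beta},\qquad h_\pi=h(-1)=\frac S{1+\beta}.
\end{gather*}
The step-size bound $\alpha<U(\beta,\gamma)$ of \citet{jian} is the inequality $h_\pi<2/L$.

The vector $b_k=\beta(x_k-x_{k-1})+\gamma g_{k-1}$ satisfies $x_{k+1}=x_k+b_k-ag_k$ and $b_{k+1}=\beta b_k+(\gamma-a\beta)g_k$. If $\gamma\ne a\beta$, then $s_k=b_k/(\gamma-a\beta)$ turns \eqref{eq:pid} into
\begin{equation}\label{eq:state}
s_{k+1}=\beta s_k+g_k,\qquad x_{k+1}=x_k-as_{k+1}+\gamma s_k .
\end{equation}
If $\gamma=a\beta$, the method is gradient descent with a geometrically decaying perturbation, and we treat it separately. We write $p_k$ for the nearest point attached to $x_k$, and $e_k=x_k-p_k$.

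\subsection{Quadratic Certificates}

Consider the quadratic form
\[
V(e,s)=t\|e\|^2-\vartheta\ip es+c\|s\|^2 .
\]
Given $(e,s,g)$, put $s'=\beta s+g$ and $v=-as'+\gamma s$, and let
\[
\Lambda=V(e+v,s')-V(e,s)+R(e,g).
\]
With $W=St+\vartheta$, we call $(t,\vartheta)\in\mathbb R^2$ a \emph{certificate} if both of the following numbers are negative:
\begin{equation}\label{eq:cert}
\begin{aligned}
F_0&=(1-\beta-\alpha t)^2+\lambda\alpha(\alpha t+\vartheta)-\mu\lambda(1-\beta)^2,\\
F_\pi&=(1+\beta-W)^2+\lambda SW-\mu\lambda(1+\beta)^2 .
\end{aligned}
\end{equation}

\begin{lemma}[Fixed Reference Point]\label{lem:cert}
The pair $(t,\vartheta)$ is a certificate if and only if $\Lambda$ is negative definite for some $c$. If, in addition, $h_\pi<2/L$, then for this $c$ the form $V$ is positive definite, and there is $\rho_0\in(0,1)$ such that
\begin{equation}\label{eq:decay}
V(e+v,s')\le\rho_0^2V(e,s)-R(e,g)\qquad\text{for all }e,s,g\in\mathbb R^d .
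\end{equation}
\end{lemma}

\section{Moving Reference Points}\label{sec:moving}

\subsection{Transfer to an Arbitrary Closed Set}

Inequality \eqref{eq:decay} controls $V(x_{k+1}-p_k,s_{k+1})$. Replacing $p_k$ by $p_{k+1}$ can increase this quantity, because of the cross term in $V$. When $\vartheta\ge0$, the effect of that term can be cancelled by a discounted sum of the nonnegative numbers $\|x_j-p\|^2-\|e_j\|^2$, $j<k$. This device is related to the multipliers of \citet{zames} and to the differences of squared distances used by \citet{alvarez}.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $h_\pi<2/L$, and let $(t,\vartheta)$ be a certificate with $\vartheta\ge0$. For every nonempty closed $\X$ and every solution of \eqref{eq:state}, with arbitrary inputs $g_k$, there are numbers $E_k\ge V(e_k,s_k)$ such that
\[
E_0=V(e_0,s_0)+\frac{\vartheta}{2a}\|e_0+as_0\|^2,\qquad
E_{k+1}\le\max\{\rho_0^2,\zeta\}\,E_k-R(e_k,g_k).
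\]
\end{lemma}

\subsection{Rotating Orbits}

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal U(m,L)$ be the closed disc with diameter $[1/L,1/m]$. For $g\ne0$, we have $R(e,g)\ge0$ exactly when $e/g\in\mathcal U(m,L)$, with strict inequality in the interior. For $z=e^{i\omega}$, define
\[
q(z)=\frac{1-z}{h(z)},\qquad Z(\omega,u)=1-q(z)u .
\]
The sequences $x_k=z^k$ and $g_k=q(z)z^k$ satisfy \eqref{eq:pid}. The relation $e_k=ug_k$ then places the reference points at $p_k=Zz^k$. \citet{goujaud} used cycles on roots of unity for HB on strongly convex functions. Here the reference points rotate as well.

\begin{lemma}[Cycles]\label{lem:cycle}
Let $0<\omega<\pi$, let $u$ be interior to $\mathcal U(m,L)$, and put $Z=Z(\omega,u)$. Suppose that one of the following holds:
\begin{itemize}
\item[(C1)] $\omega/2\pi$ is rational and $Z\in[0,1)$;
\item[(C2)] $\omega=2\pi/N$ for an integer $N\ge3$, $Z\ne0$, and $|\arg Z|\le\pi/N$.
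\end{itemize}
Then there is $f:\mathbb R^2\to\mathbb R$, satisfying the RC relative to $\X=\operatorname{argmin}f$, for which $x_k=e^{ik\omega}$ is a periodic orbit of \eqref{eq:pid} outside $\X$. Under (C1), $\X$ is a disc or a point and $f$ is $C^1$. Under (C2), $\X$ has $N$ points and $f$ is smooth near the orbit.
\end{lemma}

The next lemma shows that the sign condition $\vartheta\ge0$ corresponds to the angular condition in (C2). Its proof uses separation and a rank reduction in the manner of \citet{pataki}. See \citet{kharitenko} for a related use of duality in absolute stability.

\begin{lemma}[Alternative]\label{lem:alt}
Let $h_0,h_\pi<2/L$. If there is no certificate with $\vartheta\ge0$, then $Z(\omega,u)=re^{i\omega/2}$ for some $\omega\in(0,\pi)$, $u\in\mathcal U(m,L)$ and $r\ge0$.
\end{lemma}

\section{Explicit Convergence Regions}\label{sec:regions}

\subsection{Closed Forms and Linear Convergence}

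Put $M=\mu(1-\beta)^2+2\gamma(1-\beta)+\lambda\gamma^2$. When $h_\pi<2/L$, the number
\[
Q=\lambda S^2-4(1+\beta)S+4\mu(1+\beta)^2=\lambda(1+\beta)^2\Big(h_\pi-\frac2L\Big)\Big(h_\pi-\frac2m\Big)
\]
is positive, and we define
\begin{gather*}
W_\pm=1+\beta-\frac{\lambda S}2\pm\frac{\sqrt{\lambda Q}}2,\\
t_*=\min\Big\{\frac{1-\beta+\lambda\gamma}\alpha,\ \max\Big\{\frac{1-\beta}\alpha-\frac\lambda2,\frac{W_-}S\Big\},\ \frac{W_+}S\Big\},\\
\Phi(t)=(1-\beta-\alpha t)^2+\lambda\alpha\big(\max\{W_-,St\}-2\gamma t\big)-\mu\lambda(1-\beta)^2 .
\end{gather*}
The three regions are
\begin{align*}
\Omega_+&=\{\xi: h_\pi<2/L,\ \Phi(t_*)<0\},\\
\Omega_c&=\{\xi: h_\pi<2/L,\ \beta\ge0,\ \gamma(1-\beta)\ge\alpha\beta\},\\
\Omega_0&=\{\xi: h_\pi<2/L,\ \alpha W_-<M\}.
\end{align*}

\begin{lemma}[Feasibility]\label{lem:feas}
Let $h_\pi<2/L$. A certificate exists if and only if $\xi\in\Omega_0$. One with $\vartheta\ge0$ exists if and only if $\xi\in\Omega_+$. Moreover, $\xi\in\Omega_0$ is equivalent to the frequency-domain inequality of \citet[Theorem~2]{jian}, so their region $\Omega$ is contained in $\Omega_0$.
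\end{lemma}

\begin{theorem}[Linear Convergence]\label{thm:main}
Let $f$ satisfy the RC relative to a nonempty closed set $\X\subseteq\mathbb R^d$. Assume one of the following:
\begin{itemize}
\item[(a)] $\xi\in\Omega_+$;
\item[(b)] $\X$ is convex and $\xi\in\Omega_+\cup\Omega_c$;
\item[(c)] $\X$ is affine and $\xi\in\Omega_0$.
\end{itemize}
Then there are $C\ge1$ and $\rho\in(0,1)$, depending only on $(\xi,\mu,\lambda)$, such that every solution of \eqref{eq:pid} has a limit $x_\infty\in\X$ and
\begin{equation}\label{eq:rate}
\|x_k-x_\infty\|\le C\rho^k\Delta_0,\qquad \Delta_0=\dist(x_0,\X)+\|x_0-x_{-1}\| .
\end{equation}
If the RC holds only where $\dist(x,\X)\le\varepsilon$, the same is true whenever $\Delta_0\le\varepsilon/C$.

Finally, suppose that $\xi\in\Omega_0$, that $\X$ is a $C^1$ embedded submanifold near a point $x_*\in\X$, and that the RC holds near $x_*$. Then \eqref{eq:rate} holds for all $x_{-1},x_0$ sufficiently close to $x_*$.
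\end{theorem}

\begin{remark}
(i) Part (a) assumes nothing about $\X$ beyond closedness. Its local version has the form needed for the conditions of \citet{candes} and \citet{tu}. The admissible initial error is a fraction of $\varepsilon$ that does not depend on the curvature of $\X$.

(ii) Lemma~\ref{lem:transfer} holds for arbitrary inputs. Suppose that \eqref{eq:state} is run with square-integrable stochastic gradients, and that $R(e_k,g_k)$ has nonnegative mean conditionally on the past. Taking expectations shows that $\mathbb E\dist(x_k,\X)^2$ decays geometrically on the same region $\Omega_+$.
\end{remark}

\subsection{Sharpness of the Boundaries}

Let $\Omega_*(m,L)$ be the true convergence region. It consists of the triples for which $\dist(x_k,\X)\to0$ for all $d$, all closed $\X$, all $f$ satisfying the RC relative to $\X$ with bounds $(m,L)$, and all initial points.

\begin{theorem}[Sharpness Within a Factor of Two]\label{thm:two}
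Among triples with $\beta\ge0$,
\[
\Omega_*(m/2,L)\subseteq\Omega_+(m,L)\subseteq\Omega_*(m,L).
\]
The counterexamples that give the first inclusion have $d\le2$.
\end{theorem}

On part of the boundary, nothing is lost.

\begin{theorem}[Exact Boundary]\label{thm:exact}
Let $0\le\gamma<\mu\beta$ and $\overline W=1+\beta-\lambda\gamma-2\sqrt{\lambda(\mu\beta-\gamma)}>0$. Put $\bar\alpha=M/\overline W$, and suppose that
\begin{equation}\label{eq:star}
\bar\alpha(1-\beta)+\lambda\gamma(\bar\alpha+\gamma)\le\mu(1-\beta)^2 .
\end{equation}
Then $(\sigma\bar\alpha,\beta,\sigma\gamma)\in\Omega_+$ for $0<\sigma<1$. For every $\sigma>1$, this triple has a periodic orbit outside $\X$ on a $C^1$ function satisfying the RC with the same $(\mu,\lambda)$. In particular, for $\mu\lambda\le\beta<1$, the exact step-size threshold of HB is
\begin{equation}\label{eq:hb}
\bar\alpha=\frac{\mu(1-\beta)^2}{1+\beta-2\sqrt{\beta\mu\lambda}} .
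\end{equation}
\end{theorem}

Expression \eqref{eq:hb} is the sufficient bound of \citet[Theorem~3]{ugrinovskii} for one minimizer. In this range of $\beta$, their bound therefore holds unchanged for every closed set.

The lower curvature bound $m$ is often unknown, so we also identify the triples that work for every $m$.

\begin{theorem}[All Condition Numbers]\label{thm:uniform}
Fix $L$ and a triple with $\beta\ge0$, and put
\[
H=\frac{\alpha(1+\beta)-2\gamma(1-\beta)}{(1-\beta)^2}.
\]

1) Let $\gamma(1-\beta)\le\alpha\beta$. If $H<2/L$, then $\xi\in\Omega_+(m,L)$ for all $m\in(0,L)$. If $H>2/L$, then $\xi\notin\Omega_*(m,L)$ for all small $m$.

2) Let $\gamma(1-\beta)>\alpha\beta$. For all small $m$, the method has an orbit of period four on a function satisfying the RC relative to a four-point set. For convex sets and any $m$, in contrast, convergence is guaranteed if and only if $h_\pi<2/L$.
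\end{theorem}

\begin{remark}
HB and NAG both fall under part 1. Their sharp step-size thresholds over all closed sets and all $m$ are, respectively,
\[
\frac{2(1-\beta)^2}{L(1+\beta)}\qquad\text{and}\qquad\frac{2(1-\beta)^2}{L(1-\beta+2\beta^2)} .
\]
The condition in part 2 is unchanged when $\alpha$ and $\gamma$ are scaled together. Scaling both down therefore cannot restore a guarantee for all condition numbers.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{An Exact Boundary Point}

Take $\mu=\lambda=1/2$, $\beta=0.8$ and $\gamma=0.08$. Then $M=0.0552$, $\overline W=0.96$ and $\bar\alpha=0.0575$, and \eqref{eq:star} reads $0.017\le0.02$. The triple $(0.0575\sigma,\,0.8,\,0.08\sigma)$ thus converges linearly for every closed set when $\sigma<1$, and can cycle when $\sigma>1$.

\subsection{A Cycle Inside the Over-Damped Region}

Take $\mu=1$, $\lambda=1/10$ and $\xi=(1/5,0,1/5)$. Since $\gamma\ge\mu\beta$ and $h_\pi=3/5<2/L$, this triple lies in the over-damped part of $\Omega$. Let
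\[
\X=\{(4+3i)i^k:0\le k\le3\},\qquad x_k=i^k,\qquad g_k=(1-3i)i^k .
\]
Then $x_0-\frac25g_0+\frac15g_{-1}=i$, so \eqref{eq:pid} holds. The nearest point to $x_k$ is $(4+3i)i^k$, and $R(e_k,g_k)=12-10-1.8>0$. The construction in Lemma~\ref{lem:cycle} realizes these data by a function. Hence $\Omega_+$ cannot be replaced by $\Omega$ in Theorem~\ref{thm:main}(a).

\section{Conclusion}\label{sec:conclusion}

PID-damped gradient methods converge linearly under the Regularity Condition relative to any closed set, on a region given in closed form. The region is exact on an explicit surface, and for $\beta\ge0$ it is sharp within a factor of two in the condition number. The single-minimizer theorem is a special case of Theorem~\ref{thm:main}.

Three questions are left open. We have not determined the whole boundary of $\Omega_*(m,L)$ for fixed $m$, nor the whole region for convex sets. Our counterexamples with nonconvex $\X$ have kinks, and we do not know whether Theorem~\ref{thm:two} holds within the class of $C^1$ functions. Finally, we have not optimized the rate in \eqref{eq:rate}.

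\appendix
\section{Proof Details}

\subsection{Proof of Lemma~\ref{lem:cert}}

Make the invertible change of variables $A=s'+s$, $B=s'-s$. Then
\[
2g=(1-\beta)A+(1+\beta)B,\qquad 2v=-\alpha A-SB,\qquad \|s'\|^2-\|s\|^2=\ip AB .
\]
Substituting and completing the square in $e$ gives
\[
\Lambda=-\lambda\Big\|e-\frac{(1-\beta-\alpha t)A+(1+\beta-W)B}{2\lambda}\Big\|^2
+\frac{F_0\|A\|^2+F_\pi\|B\|^2}{4\lambda}+(c-c_*)\ip AB,
\]
where $c_*$ does not depend on $c$. If $F_0,F_\pi<0$, the choice $c=c_*$ makes $\Lambda$ negative definite. For the converse, set $B=0$ or $A=0$ and choose $e$ so that the square vanishes.

With $g=Le$, the linear map $(e,s)\mapsto(e+v,s')$ has characteristic polynomial
\begin{equation}\label{eq:char}
\chi(z)=(z-1)(z-\beta)+L(az-\gamma).
\end{equation}
If $h_\pi<2/L$, then $\chi(1)=L\alpha>0$, $\chi(-1)=2(1+\beta)-LS>0$ and $\chi(0)=\beta-L\gamma<1$. By the Jury test, all trajectories of this map tend to zero. Since $R(e,Le)=0$, the form $V$ decreases strictly at each nonzero state of such a trajectory. Hence $V$ is positive definite. Negative definiteness of $\Lambda$ gives $\Lambda\le-(1-\rho_0^2)V$ for some $\rho_0\in(0,1)$, which is \eqref{eq:decay}. All forms act coordinatewise, so the constants do not depend on $d$. \qed

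\subsection{Proof of Lemma~\ref{lem:transfer}}

Put $\bar x_k=x_k+as_k$. By \eqref{eq:state},
\begin{equation}\label{eq:average}
\bar x_{k+1}=x_k+\gamma s_k=\zeta\bar x_k+(1-\zeta)x_k .
\end{equation}
For $p\in\X$, define
\[
D_0(p)=\|\bar x_0-p\|^2,\qquad D_{k+1}(p)=\zeta D_k(p)+(1-\zeta)\big(\|x_k-p\|^2-\|e_k\|^2\big).
\]
Because $p_k$ is nearest to $x_k$, we have $D_k\ge0$ on $\X$ and $D_{k+1}(p_k)=\zeta D_k(p_k)$. By \eqref{eq:average} and induction, $D_k(p)-\|\bar x_k-p\|^2$ does not depend on $p$.

Let $\theta=\vartheta/(2a)\ge0$ and $\mathcal E_k(p)=V(x_k-p,s_k)+\theta D_k(p)$. Since
\[
\theta\|\bar x_k-p\|^2=\theta\|x_k-p\|^2+\vartheta\ip{x_k-p}{s_k}+\theta a^2\|s_k\|^2,
\]
the cross terms cancel. Thus $\mathcal E_k(p)$ equals $(t+\theta)\|x_k-p\|^2$ plus a term independent of $p$. Here $t>0$, because $V$ is positive definite. So $p_k$ minimizes $\mathcal E_k$ over $\X$.

Put $E_k=\mathcal E_k(p_k)\ge V(e_k,s_k)$. By \eqref{eq:decay},
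\[
E_{k+1}\le\mathcal E_{k+1}(p_k)\le\rho_0^2V(e_k,s_k)-R(e_k,g_k)+\zeta\theta D_k(p_k).
\]
Both $V(e_k,s_k)$ and $\theta D_k(p_k)$ are nonnegative, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:cycle}}

Let $z=e^{i\omega}$. Under (C1), let $\X$ be the closed disc of radius $Z$ about the origin. Under (C2), note that $Z$ is a nonconstant affine function of $u$. After perturbing $u$ within the interior of $\mathcal U$, we may assume $|\arg Z|<\pi/N$, and we take $\X=\{Zz^k:k\in\mathbb Z\}$.

In both cases, $Zz^k$ is the unique point of $\X$ nearest to $x_k=z^k$. With $g_k=q(z)z^k$, we have $e_k=ug_k\ne0$ and $R(e_k,g_k)>0$. Therefore $w_k=g_k-e_k/\mu$ satisfies $\|w_k\|<\frac{L-m}2\|e_k\|$.

For $\eta>0$, choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|r\psi'(r)|\le\eta$. A cutoff that varies slowly in $\log r$ has these properties. Summing over one period, set
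\[
f(x)=\frac1{2\mu}\dist(x,\X)^2+\sum_k\psi(\|x-x_k\|)\ip{w_k}{x-x_k}.
\]
The $k$th summand has modulus at most $\eta\|w_k\|$, and its gradient has norm at most $(1+\eta)\|w_k\|$. For small $\eta$, the supports are disjoint from each other and from $\X$, we have $f>0$ off $\X$, and the gradient of the sum has norm at most $\frac{L-m}2\dist(x,\X)$ everywhere.

Every gradient or limit of gradients of $\frac12\dist(\cdot,\X)^2$ at $x$ has the form $x-p$, with $p$ nearest to $x$. So \eqref{eq:sector} gives the RC. Finally, $\nabla f(x_k)=g_k$, and $f$ inherits the stated smoothness from the squared distance. \qed

\subsection{Proof of Lemma~\ref{lem:alt}}

Write $\Lambda=R+tJ_1+\vartheta J_2+cJ_3$, where
\[
J_1=\|e+v\|^2-\|e\|^2,\qquad J_2=\ip es-\ip{e+v}{s'},\qquad J_3=\|s'\|^2-\|s\|^2 .
\]
Regard these forms as symmetric $3\times3$ matrices in the variables $(e,s,s')$. By Lemma~\ref{lem:cert}, the convex set of all $\Lambda$ with $\vartheta\ge0$ misses the open cone of negative definite matrices. Separation gives $G\succeq0$, $G\ne0$, with
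\[
\tr(GJ_1)=\tr(GJ_3)=0,\qquad \tr(GJ_2)\ge0,\qquad \tr(GR)\ge0 .
\]
The symmetric matrices form a space of dimension six, so some nonzero direction is orthogonal to $R,J_1,J_2,J_3$ and the identity. If $G$ is nonsingular, move it in this traceless direction until it first becomes singular. We may thus assume that $G$ has rank at most two. It is then the Gram matrix of numbers $e,s,s'\in\mathbb C$, not all zero, at which $J_1=J_3=0$ and $J_2,R\ge0$.

If $g=0$, then $R\ge0$ gives $e=0$, while $s'=\beta s$ and $|s'|=|s|$ give $s=s'=0$. Hence $g\ne0$, and so $s\ne0$ and $u=e/g\in\mathcal U$. After conjugating if necessary, $s'=zs$ with $z=e^{i\omega}$ and $0\le\omega\le\pi$. Then
\[
g=(z-\beta)s,\qquad v=-(az-\gamma)s=-h(z)g\ne0 .
\]
For $z=\pm1$, the equality $J_1=0$ contradicts \eqref{eq:gd}. So $0<\omega<\pi$.

Multiply $e,s,s'$ by a common complex number so that $v=z-1$. Then $g=q(z)$ and $e=1-Z$, where $Z=Z(\omega,u)$. The equality $J_1=0$ reads $|z-Z|=|1-Z|$, so $Z=re^{i\omega/2}$ with $r$ real. Finally,
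\[
(z-1)s=-\frac{(z-1)^2}{az-\gamma}=\frac{4\sin^2(\omega/2)\,(a-\gamma z)}{|a-\gamma z|^2},
\]
and therefore
\[
0\le J_2=\ip Z{(z-1)s}=\frac{4r\alpha\sin^2(\omega/2)\cos(\omega/2)}{|a-\gamma z|^2}.
\]
Thus $r\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:feas}}

The inequality $F_\pi<0$ means $W_-<W<W_+$. Since $\alpha t+\vartheta=W-2\gamma t$, the number $F_0$ increases with $W$ at fixed $t$. At fixed $W$, it is smallest at $t_1=(1-\beta+\lambda\gamma)/\alpha$, where
\begin{equation}\label{eq:Fmin}
F_0=\lambda(\alpha W-M).
\end{equation}
So a certificate exists exactly when $\alpha W_-<M$.

The constraint $\vartheta\ge0$ is $W\ge St$. A certificate satisfying it exists exactly when $\Phi(t)<0$ for some $t<W_+/S$. By continuity, we may allow $t=W_+/S$. The function $\Phi$ is convex. To the left of $W_-/S$ it is a parabola with vertex $t_1$. To the right it is a parabola with vertex $(1-\beta)/\alpha-\lambda/2<t_1$. Its minimizer on $t\le W_+/S$ is therefore $t_*$.

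For the last assertion, put $z=e^{i\omega}$ and $y=1-\cos\omega$. Direct expansion gives
\begin{equation}\label{eq:q}
\begin{aligned}
|az-\gamma|^2&=\alpha^2+2a\gamma y,\\
|az-\gamma|^2\,|q(z)|^2&=2y\big((1-\beta)^2+2\beta y\big),\\
|az-\gamma|^2\re q(z)&=y\big(\alpha(1+\beta)-2\gamma(1-\beta)+2\gamma y\big).
\end{aligned}
\end{equation}
Hence
\begin{equation}\label{eq:P}
P:=|az-\gamma|^2R(1,q(z))=-\lambda\alpha^2+2y\big(\alpha(1+\beta-\lambda\gamma)-M\big)-4(\mu\beta-\gamma)y^2 .
\end{equation}
This is the polynomial of \citet[Theorem~2]{jian}, evaluated at $1-y$. Their inequality is $P<0$ for $0\le y\le2$. The endpoint values are $-\lambda\alpha^2$ and $-Q$, both negative. For $w=y/2\in(0,1)$,
\[
\frac{-P}{w(1-w)}=\frac{\lambda\alpha^2}w+\frac Q{1-w}-16(\mu\beta-\gamma).
\]
The minimum of the right side is $(\alpha\sqrt\lambda+\sqrt Q)^2-16(\mu\beta-\gamma)=4(M-\alpha W_-)$. This proves the equivalence. On $\Omega$ we have $h_\pi<2/L$, and $P$ is either convex or has negative discriminant. In both cases $P<0$ on $[0,2]$. \qed

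\subsection{Proof of Theorem~\ref{thm:main}}

Constants below depend only on $(\xi,\mu,\lambda)$. It suffices to prove
\begin{equation}\label{eq:goal}
\|e_k\|+\|x_{k+1}-x_k\|\le C\rho^k\Delta_0 .
\end{equation}
Indeed, the steps are then summable, the limit lies in the closed set $\X$, and summing the tail gives \eqref{eq:rate}. Note that $\|g_{-1}\|\le L\Delta_0$, so $\|b_0\|=O(\Delta_0)$.

If $\gamma=a\beta$, then $a=h_\pi<2/L$ and $x_{k+1}=x_k-ag_k+\beta^kb_0$. By \eqref{eq:gd},
\[
\|e_{k+1}\|\le\|x_{k+1}-p_k\|\le\nu(a)\|e_k\|+|\beta|^k\|b_0\|,
\]
which gives \eqref{eq:goal} for every closed set. Assume from now on that $\gamma\ne a\beta$. Then \eqref{eq:state} holds, $\|s_0\|=O(\Delta_0)$, and $\|x_{k+1}-x_k\|=O(\|e_k\|+\|s_k\|)$.

\medskip\noindent\textbf{Case (a).} By Lemmas~\ref{lem:transfer} and~\ref{lem:feas}, $V(e_k,s_k)\le\max\{\rho_0^2,\zeta\}^kE_0$ with $E_0=O(\Delta_0^2)$. Since $V$ is positive definite, \eqref{eq:goal} follows.

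\medskip\noindent\textbf{Case (b).} We may assume $\xi\in\Omega_c$, so that $0\le\beta\le\zeta<1$. With $\bar x_k$ as in \eqref{eq:average},
\[
x_{k+1}=(1-\zeta+\beta)x_k+(\zeta-\beta)\bar x_k-ag_k .
\]
Define $\bar p_0=p_0$, $\bar p_{k+1}=\zeta\bar p_k+(1-\zeta)p_k$ and $\bar e_k=\bar x_k-\bar p_k$. Then $\bar e_{k+1}=\zeta\bar e_k+(1-\zeta)e_k$. By convexity, $\tilde p_k=(1-\zeta+\beta)p_k+(\zeta-\beta)\bar p_k$ lies in $\X$.

Put $b=(1+\beta)/(1+\zeta)\in(0,1]$, so that $a=bh_\pi$. Then
\[
x_{k+1}-\tilde p_k=b(e_k-h_\pi g_k)+(1-b)w_k,\qquad w_k=(1+\zeta)\bar e_k-\zeta e_k .
\]
With $c_1=(1+\zeta)/(1-\zeta)$, expansion gives $\|w_k\|^2=\|e_k\|^2+c_1(\|\bar e_k\|^2-\|\bar e_{k+1}\|^2)$. Let $c_2=b(1-\nu(h_\pi)^2)/2>0$. Convexity of the squared norm and \eqref{eq:gd} yield
\begin{align*}
\|e_{k+1}\|^2&\le(1-2c_2)\|e_k\|^2+(1-b)c_1\big(\|\bar e_k\|^2-\|\bar e_{k+1}\|^2\big),\\
\|\bar e_{k+1}\|^2&\le\zeta\|\bar e_k\|^2+(1-\zeta)\|e_k\|^2 .
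\end{align*}
Thus $E_k=\|e_k\|^2+((1-b)c_1+c_2)\|\bar e_k\|^2$ satisfies
\[
E_{k+1}-E_k\le-c_2\|e_k\|^2-c_2(1-\zeta)\|\bar e_k\|^2 .
\]
So $E_k$ decays geometrically from $E_0=O(\Delta_0^2)$. Since $\|s_{k+1}\|\le|\beta|\|s_k\|+L\|e_k\|$, we obtain \eqref{eq:goal}.

\medskip\noindent\textbf{Case (c) and manifolds.} As in \citet{gupta}, we separate normal and tangential components. Let $\Pi$ be the orthogonal projector onto the normal space of $\X$ at $x_*$, and let $\Pi'=I-\Pi$. Given $\eta\in(0,1/2]$, there is a ball about $x_*$ in which the RC holds and
\[
\|\Pi'(x-p)\|\le\eta\|x-p\|,\qquad \|\Pi(p'-p)\|\le\eta\|p'-p\|
\]
for all $x,x'$ in the ball and all their nearest points $p,p'$. This holds because $x-p$ is normal to $\X$ at $p$, and $\X$ is locally a $C^1$ graph over its tangent space. For affine $\X$, both bounds hold globally with $\eta=0$.

Suppose that $x_k$ and $x_{k+1}$ lie in the ball. Then
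\[
R(\Pi e_k,\Pi g_k)=R(e_k,g_k)-R(\Pi'e_k,\Pi'g_k)\ge-2\eta L\|e_k\|^2 .
\]
Also $\|p_{k+1}-p_k\|\le2\|x_{k+1}-p_k\|$, so $\Pi e_{k+1}$ differs from $\Pi(x_{k+1}-p_k)$ by $O(\eta)(\|e_k\|+\|s_k\|)$. Take any certificate and apply \eqref{eq:decay} to the projected vectors. Together with \eqref{eq:state}, this gives
\begin{align*}
V(\Pi e_{k+1},\Pi s_{k+1})&\le\rho_0^2V(\Pi e_k,\Pi s_k)+O(\eta)\big(\|e_k\|^2+\|s_k\|^2\big),\\
\|\Pi's_{k+1}\|^2&\le|\beta|\,\|\Pi's_k\|^2+\frac{L^2}{1-|\beta|}\|e_k\|^2 .
\end{align*}
We have $\|e_k\|^2\le\frac43\|\Pi e_k\|^2$. Hence, for $c_3>0$, the quantity $E_k=V(\Pi e_k,\Pi s_k)+c_3\|\Pi's_k\|^2$ is comparable to $\|e_k\|^2+\|s_k\|^2$. Choosing first $c_3$ and then $\eta$ small gives $E_{k+1}\le\rho^2E_k$ with $\rho<1$. This proves the affine case.

In the manifold case, suppose that $x_{-1},\dots,x_k$ lie in the ball. Then \eqref{eq:goal} holds up to index $k$, so $\|x_{k+1}-x_0\|\le C\Delta_0/(1-\rho)$. For initial points close enough to $x_*$, the point $x_{k+1}$ also lies in the ball, and induction completes the argument. The same induction applies when $\gamma=a\beta$.

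\medskip\noindent\textbf{Local RC.} In each global case, the bound $\|e_{k+1}\|\le C\Delta_0$ uses the RC only at $x_{-1},\dots,x_k$. If $C\Delta_0\le\varepsilon$, induction keeps every iterate within distance $\varepsilon$ of $\X$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

The second inclusion is Theorem~\ref{thm:main}(a). For the first, let $\beta\ge0$ and $\xi\notin\Omega_+(m,L)$, and put $m'=m/2$.

\medskip\noindent\textbf{Step 1: one-dimensional obstructions.} If $h_\pi\ge2/L$, then \eqref{eq:char} has a real root $z\le-1$. The sequence $x_k=z^k$ is a nonconvergent solution for $f(x)=Lx^2/2$.

If $h_0\ge2/L$, take $\X=\mathbb Z$ and $f=\frac L2\dist(\cdot,\mathbb Z)^2$, with the right-hand derivative at half-integers. Then $x_k=k-1/(h_0L)$ has $g_k=-1/h_0$, solves \eqref{eq:pid}, and stays at a fixed positive distance from $\X$.

We may now assume that $K_0=1/h_0$ and $K_\pi=1/h_\pi$ both exceed $L/2$.

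\medskip\noindent\textbf{Step 2: a line meeting a disc.} Put $K=1/h(e^{i\omega})$ and $\tau=(S/\alpha)^2\tan^2(\omega/2)$. Then
\[
K=\frac{K_0+i\sqrt\tau K_\pi}{1+i\sqrt\tau},\qquad
\re K=\frac{K_0+\tau K_\pi}{1+\tau}>\frac L2,\qquad
\im K=\frac{\sqrt\tau(K_\pi-K_0)}{1+\tau}.
\]
Since $Ze^{-i\omega/2}=e^{-i\omega/2}+2i\sin(\omega/2)Ku$, this number is real exactly when $u$ lies on the line
\[
\mathcal L_\omega=\{u:\re(Ku)=1/2\}.
\]
For $0<n\le L$, compare the distance from the centre of $\mathcal U(n,L)$ to this line with the radius. The line meets the disc if and only if
\[
Ln(2\re K-n)(2\re K-L)\le(L-n)^2(\im K)^2 .
\]
Equivalently,
\[
\Psi_n(\tau):=\frac{(L-n)^2(K_0-K_\pi)^2\,\tau}{Ln\,\ell_L(\tau)\,\ell_n(\tau)}\ge1,
\qquad \ell_n(\tau)=2K_0-n+(2K_\pi-n)\tau .
\]
Strict inequality means that the line meets the interior.

Lemmas~\ref{lem:alt} and~\ref{lem:feas} provide $(\omega_1,u_1)$ with $u_1\in\mathcal L_{\omega_1}\cap\mathcal U(m,L)$ and $Z(\omega_1,u_1)e^{-i\omega_1/2}\ge0$. Write $\tau_1$ for the corresponding value of $\tau$. Then $\Psi_m(\tau_1)\ge1$, which forces $m<L$. Since $\re K>L/2$, we have $u_1\ne1/L$. Hence $u_1$ is interior to $\mathcal U(m',L)$.

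\medskip\noindent\textbf{Step 3: moving to a frequency $2\pi/N$.} The ratio $\ell_n(\tau)/(L-n)$ increases with $n$, because $2K_0,2K_\pi>L$. Also $(L-m')/m'>2(L-m)/m$. Therefore
\[
\Psi_{m'}(\tau_1)>2 .
\]
We claim that there is $N\ge3$ such that $\Psi_{m'}>1$ on the closed interval $\mathcal I$ of frequencies between $\omega_1$ and $2\pi/N$.

Suppose first that $\omega_1\le2\pi/3$. The ratio $\tan(\pi/N)/\tan(\pi/(N+1))$ equals $\sqrt3$ for $N=3$. For $N\ge4$ it is at most $(4/N)/(\pi/(N+1))<2$. So the values of $\tau$ at consecutive frequencies $2\pi/N$ differ by a factor less than four, and one of them lies in $[\tau_1/2,2\tau_1]$. Since $|d\log\Psi_{m'}/d\log\tau|\le1$, the claim follows.

Suppose next that $\omega_1>2\pi/3$. Take $N=3$, for which $\tau$ equals $\tau_3=3(S/\alpha)^2$. Since $\beta\ge0$, we have $K_0/K_\pi\le S/\alpha\le\tau_3/3$. Also $2K_\pi-m'\ge K_\pi$. For $\tau_3\le\tau\le\tau_1$, the monotonicity of $\ell_L$ gives
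\[
\frac{\Psi_{m'}(\tau)}{\Psi_{m'}(\tau_1)}\ge\frac{\ell_{m'}(\tau_1)/\tau_1}{\ell_{m'}(\tau)/\tau}
\ge\frac{2K_\pi-m'}{2K_\pi-m'+2K_0/\tau_3}\ge\frac35 .
\]
This proves the claim.

\medskip\noindent\textbf{Step 4: the cycle.} Consider the pairs $(\omega,u)$ with $\omega\in\mathcal I$ and $u\in\mathcal L_\omega\cap\operatorname{int}\mathcal U(m',L)$. They form a connected set, since the fibres are nonempty chords whose midpoints vary continuously. On this set, $r=Ze^{-i\omega/2}$ is real and continuous, and it is nonnegative at $(\omega_1,u_1)$.

If $r$ never vanishes, it is positive on the fibre over $2\pi/N$, and (C2) applies. If $r$ vanishes at some pair, then $1/q(e^{i\omega})$ is interior to $\mathcal U(m',L)$. This remains true at a nearby rational multiple of $2\pi$, where (C1) applies with $Z=0$. In both cases, Lemma~\ref{lem:cycle} gives $\xi\notin\Omega_*(m',L)$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

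Let $\alpha=\bar\alpha$, and let $a$, $S$ and $q$ refer to $\sigma=1$. Take $t=(1-\beta+\lambda\gamma)/\alpha$ and $\vartheta=\overline W-St$. Then $F_0=0$ by \eqref{eq:Fmin}. The identity
\[
F_\pi=(W-1-\beta+\lambda\gamma)^2-4\lambda(\mu\beta-\gamma)+\lambda(\alpha W-M)
\]
gives $F_\pi=0$. By \eqref{eq:star},
\[
\alpha\vartheta=\mu(1-\beta)^2-\alpha(1-\beta)-\lambda\gamma(\alpha+\gamma)\ge0 .
\]
Condition \eqref{eq:star} also gives $\alpha\le\mu(1-\beta)$. Hence $S<\mu(1+\beta)$ and $h_\pi<\mu<2/L$. For the scaled triple, the pair $(t/\sigma,\vartheta)$ has
\[
F_0=(\sigma-1)\lambda\alpha(\alpha t+\vartheta),\qquad F_\pi=(\sigma-1)\lambda S\overline W .
\]
For $\sigma<1$ it is a certificate, so the scaled triple lies in $\Omega_+$.

Now let $\sigma>1$. At $\alpha=\bar\alpha$, formula \eqref{eq:P} becomes $P=-(2y\sqrt{\mu\beta-\gamma}-\alpha\sqrt\lambda)^2$. It vanishes at $y_*=\alpha\lambda/(2\eta)$, where $\eta=\sqrt{\lambda(\mu\beta-\gamma)}$. From
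\[
\overline W\ge St\ge(1+2\gamma/\alpha)(1-\beta)\ge1-\beta+2\gamma/\mu
\]
we get $\eta\le\beta-\gamma/\mu=\eta^2/(\mu\lambda)$. Thus $\eta\ge\mu\lambda$ and $0<y_*\le1/2$.

Let $\omega_*\in(0,\pi)$ correspond to $y_*$, and put $q_*=q(e^{i\omega_*})$. Then $R(1,q_*)=0$. By \eqref{eq:q} and \eqref{eq:star},
\[
|ae^{i\omega_*}-\gamma|^2\big(\mu|q_*|^2-\lambda\big)=2y_*\big(\mu(1-\beta)^2-\lambda a\gamma\big)+4\gamma y_*^2>0 .
\]
So the derivative of $r\mapsto R(1,rq_*)$ at $r=1$, which equals $\lambda-\mu|q_*|^2$, is negative. Choose $\sigma'\in(1,\sigma]$ with $R(1,q_*/\sigma')>0$. Then choose a root of unity $z$ near $e^{i\omega_*}$ with $R(1,q(z)/\sigma')>0$. The point $u=\sigma'/q(z)$ is interior to $\mathcal U(m,L)$. For the scaled triple, $q$ is replaced by $q/\sigma$, so $Z=1-\sigma'/\sigma\in[0,1)$ and (C1) applies.

For $\gamma=0$, condition \eqref{eq:star} reads $\overline W\ge1-\beta$, which is $\beta\ge\mu\lambda$. \qed

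\subsection{Proof of Theorem~\ref{thm:uniform}}

We use the identities
\[
h_0-h_\pi=\frac{2(\alpha\beta-\gamma(1-\beta))}{1-\beta^2},\qquad H=h_0+\frac{1+\beta}{1-\beta}(h_0-h_\pi).
\]
Note also that any $u$ with $\re u>1/L$ is interior to $\mathcal U(m,L)$ for all small $m$.

1) Here $h_\pi\le h_0\le H$. Put $\delta=(L-m)/(L+m)$, so that $\mu\lambda=1-\delta^2$ and $1-\delta=\lambda/L$. The choice $t=\delta/h_0$ and $\vartheta=(1+\beta)\delta(1-h_\pi/h_0)\ge0$ gives
\[
F_0=(1-\beta)^2\delta\lambda\,(H-2/L),\qquad F_\pi=(1+\beta)^2\delta\lambda\,(h_\pi-2/L).
\]
If $H<2/L$, both are negative, and $\xi\in\Omega_+(m,L)$. By \eqref{eq:q}, $\re(1/q(e^{i\omega}))\to H/2$ as $\omega\to0$. If $H>2/L$, take a small rational multiple $\omega$ of $2\pi$ and $u=1/q(e^{i\omega})$. Then $Z=0$, and (C1) applies for all small $m$.

2) Here $\im h(i)=(\gamma-a\beta)/(1+\beta^2)>0$. For large $Y>0$, the point $u=-iYh(i)$ has $\re u>1/L$. Moreover, $Z(\pi/2,u)=1+Y+iY$, whose argument lies in $(0,\pi/4)$. So (C2) applies with $N=4$ for all small $m$. For convex sets, $h_\pi<2/L$ is sufficient by Theorem~\ref{thm:main}(b). It is necessary by the quadratic example in Step~1 of the proof of Theorem~\ref{thm:two}. \qed

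\end{document}
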